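# When Is Noise for $f$-Differential Privacy Unique or Stochastically Smallest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** All canonical noise distributions (CNDs) for a tradeoff function $f$ agree at the half-integers, where they attain the anti-concentration bounds of Awan and Ramasethu (2023). We ask what is forced between the half-integers. We prove that $f$ has a unique CND if and only if $f(1)=1$ and $f$ is affine between the levels that CNDs take at consecutive half-integers. We also classify uniqueness of discrete CNDs, which depends on the parity of the sensitivity. Turning to optimality, we show that for every $f\not\equiv0$ there is no stochastically smallest real-valued noise, and no stochastically smallest integer-valued noise at any sensitivity above 1. However, one explicit noise achieves at least half of the largest possible concentration at every radius simultaneously, and the factor one half cannot be improved. The proof uses a new anti-concentration inequality that holds at all radii.

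## 1 Introduction

The simplest way to satisfy differential privacy (DP; Dwork et al., 2006) is to add independent noise to a statistic. In the $f$-DP framework of Dong et al. (2022), the guarantee is a tradeoff function $f$, and Awan and Vadhan (2023) defined a canonical noise distribution (CND) as a noise that matches $f$ exactly.

Awan and Ramasethu (2023) proved that every CND is as concentrated as $f$-DP allows at half-integer radii. For integer-valued noise at sensitivity 1 these radii determine the distribution, so the discrete CND is both unique and stochastically smallest. In other settings the half-integers leave room to move. We ask for which $f$ this room is real: when is the CND unique, and when does a stochastically smallest noise exist?

**Our Contributions:** We answer both questions for every symmetric nontrivial $f$, for real-valued noise and for integer-valued noise at every sensitivity.

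The CND is unique exactly for an explicit family of piecewise linear tradeoff functions, which we call rigid (Theorem 6). This family contains pure DP and the exact guarantee of the discrete Gaussian. It contains the two-fold composition of $\epsilon$-DP if and only if $1/\sinh\epsilon$ is an integer. Theorem 11 is the discrete analogue. When $f(1)\ge1/2$, we also construct the best unimodal CND for all concave losses, and show that the standard construction is the worst (Theorem 7).

For $f\not\equiv0$, a stochastically smallest noise exists only in the integer-valued case at sensitivity 1 (Theorem 8 and Corollary 12). In its place, we construct a noise whose concentration is within a factor of two of optimal at all radii, and we show that two is the best universal factor (Theorem 9). CNDs can lose an unbounded factor in this comparison.

**Related Work:** Awan and Vadhan (2023) constructed a CND for every $f$. For Gaussian DP their construction is not Gaussian, so uniqueness can fail. Awan and Dong (2022) proved uniqueness for pure DP, using its hard bound on likelihood ratios. Our uniqueness proof extends that idea to cases with no such bound. Awan and Ramasethu (2023) proved discrete uniqueness at sensitivity 1, gave a counterexample for pure DP at sensitivity 2, and asked for anti-concentration bounds at other radii.

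Under pure DP, the geometric mechanism is universally optimal for counts (Ghosh et al., 2012), while no mechanism is universally optimal for sums (Brenner and Nissim, 2014). The best real-valued noise is then a staircase whose shape depends on the loss (Geng and Viswanath, 2016; see also Soria-Comas and Domingo-Ferrer, 2013). Theorem 8 extends this dependence on the loss to every $f$. Two of our constructions place a spike on a flat background, a shape that Geng et al. (2019) used for $(0,\delta)$-DP. Selvi et al. (2025) and Liu et al. (2026) study multimodal noise for fixed losses under $(\epsilon,\delta)$-DP.

**Organization:** Section 2 gives background and Section 3 gives two anti-concentration inequalities. Section 4 treats real-valued noise, Section 5 treats integer-valued noise, and Section 6 discusses limitations. Complete proofs are in the appendix.

## 2 Differential Privacy Background

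We orient tradeoff functions as Awan and Ramasethu (2023) do:
$$T(P,Q)(\alpha)=\inf\{\mathbb E_Q\psi: 0\le\psi\le1,\ \mathbb E_P\psi\ge\alpha\}.$$
These functions are convex, continuous, non-decreasing, and at most the identity. We have $T(P,Q)\ge f$ if and only if $Q(A)\ge f(P(A))$ for all events $A$. We write $f_{\epsilon,\delta}$ for the tradeoff function of $(\epsilon,\delta)$-DP and $G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu)$ for that of Gaussian DP.

Throughout, $f$ is *symmetric*, meaning that $f=T(P,Q)$ implies $f=T(Q,P)$, and *nontrivial*, meaning that it is not the identity. Let $c\in[0,1/2)$ solve $f(1-c)=c$, and set
$$\tau=1-2c,\qquad \beta=1-2f(1/2),\qquad \delta_f=1-f(1).$$
By symmetry, $f$ vanishes exactly on $[0,\delta_f]$, so it is strictly increasing on $[\delta_f,1]$. Also $f(\alpha)\ge\alpha-\tau$ with equality at $1-c$, so the slopes of $f$ on $[0,1-c]$ are at most 1.

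**Additive Noise:** A real random variable $N$ is an *$f$-DP noise* if $T(N,N+m)\ge f$ for all $|m|\le1$. By the primal–dual correspondence of Dong et al. (2022), this is equivalent to
$$P(N\in A)-\lambda P(N+m\in A)\le h(\lambda):=\max_\alpha\{\alpha-\lambda f(\alpha)\}\tag{1}$$
for all Borel $A$, $\lambda\ge1$ and $|m|\le1$. The function $h$ is non-increasing, and $h(\lambda)\ge\max\{\delta_f,\ \tau-(\lambda-1)c\}$.

We call $N$ *unimodal* if it has an even density that is non-increasing on $(0,\infty)$. A noise $N$ is *stochastically smallest* in a class if $P(|N|\le r)\ge P(|N'|\le r)$ for all $r$ and all $N'$ in the class.

**Definition 1** (Awan and Vadhan, 2023). A continuous cdf $F$, symmetric about zero, is a *CND* for $f$ if $N\sim F$ is an $f$-DP noise and $T(N,N+1)(\alpha)=f(\alpha)=F(F^{-1}(\alpha)-1)$ on $(0,1)$.

Define the *half-integer levels* of $f$ by $b_0=1/2$, $b_{-1}=c$, and, for $j\ge0$,
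$$b_{-j-2}=f(b_{-j}),\qquad b_j=1-b_{-j}.$$

**Proposition 2** (Awan and Vadhan, 2023; Awan and Ramasethu, 2023).

1. Every CND satisfies
$$F(x-1)=f(F(x))\quad\text{whenever }F(x)<1.\tag{2}$$
2. There is a CND $F_f$ with $F_f(x)=1/2+\tau x$ on $[-1/2,1/2]$.
3. Every $f$-DP noise satisfies $P(-j/2<N-a\le j/2)\le1-2b_{-j}$ for all $a\in\mathbb R$ and integers $j\ge1$.
4. Every CND is sub-exponential and has $F(j/2)=b_j$ for all $j\in\mathbb Z$.

We write $N_f\sim F_f$.

## 3 Anti-Concentration Between the Half-Integers

For radii below $1/2$, part 3 of Proposition 2 gives only the constant bound $\tau$. The next inequality improves as the radius shrinks. Let
$$g(y)=\max\{\alpha\in[0,1]:f(\alpha)\le y\},\qquad y\ge0.$$

**Theorem 3** (Anti-Concentration at All Radii). *Every $f$-DP noise satisfies $P(|N-a|\le r)\le g(\beta r)$ for all $a\in\mathbb R$ and $r\ge0$.*

*Proof Sketch.* This is a packing argument. Every shift of the interval by at most 1 has mass at least $f(P(|N-a|\le r))$. Proposition 2 with $j=2$ bounds the average of these masses by $\beta r$. ∎

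The second inequality says that mass gained at radius $r$ is paid for at radius $1-r$.

**Lemma 4.** *If $T(N,N\pm1)\ge f$ and $0<r<1/2$, then*
$$P(|N|\ge1-r)\ge2f\!\left(\frac{1+P(|N|\le r)}2\right).$$
*Equality holds for every CND.*

## 4 Real-Valued Noise

### 4.1 Uniqueness of CNDs

**Definition 5.** The tradeoff function $f$ is *rigid* if $f(1)=1$ and $f$ is affine on $[b_j,b_{j+1}]$ for every $j\in\mathbb Z$.

When $f(1)=1$, interpolating $f$ linearly at the points $b_j$ gives the largest symmetric tradeoff function with the same half-integer levels. So a rigid $f$ is the strongest guarantee that is consistent with its own anti-concentration bounds.

**Theorem 6** (Uniqueness). *The following are equivalent:*

1. *$f$ has exactly one CND.*
2. *Exactly one symmetric $f$-DP noise distribution has $P(|N|\le j/2)=1-2b_{-j}$ for all integers $j\ge1$.*
3. *$f$ is rigid.*

*If $f$ is not rigid, then it has uncountably many CNDs that differ from $F_f$ at every $x\notin\frac12\mathbb Z$ with $0<F_f(x)<1$.*

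*Proof Sketch.* Recurrence (2) is a form of Abel's functional equation, whose solutions classically differ by periodic changes of variable. Such a change preserves $T(N,N+1)$, so only the shifts $m<1$ can rule it out.

If $f$ is rigid, any nontrivial change makes the density rise somewhere in each period of the right tail. Far out, the budget $h(\lambda)$ is too small to pay for that rise. If $f$ is not rigid, we use the fact that a shift by $m$ spends at most a fraction $m$ of the budget of $F_f$. This slack pays for a small change as long as $h(\lambda)$ is bounded below. To handle large $\lambda$, we choose a change that keeps the tails monotone. ∎

**Example 1.** Gaussian DP is not rigid, and neither is $(\epsilon,\delta)$-DP with $\delta>0$. For these guarantees, the half-integers are the only interior points of the support where all CNDs agree.

**Example 2.** Let $Y$ be symmetric and log-concave with support $\mathbb Z$, and let $f=T(Y,Y+1)$. The vertices of $f$ lie over the points $b_{2j+1}$, so $f$ is rigid. Its only CND is $Y+U$, where $U$ is independent and uniform on $(-1/2,1/2)$. Discrete Laplace noise recovers the result of Awan and Dong (2022). The discrete Gaussian (Canonne et al., 2020) is an example with unbounded likelihood ratio.

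**Example 3.** Let $f=\max\{f_{\epsilon,0},f_{0,\tau}\}$ with $0<\tau\le\tanh(\epsilon/2)$. Then $f$ has slope 1 on an interval of length $\ell=1-\tau\coth(\epsilon/2)$ centered at $1-c$. By (2), $F_f$ has slope $\tau$ wherever its value lies in this interval. The kinks of $f$ are therefore at $F_f(1/2\pm\ell/(2\tau))$, and $f$ is rigid exactly when $1/\tau-\coth(\epsilon/2)$ is an integer.

The two-fold composition of $\epsilon$-DP is $\max\{f_{2\epsilon,0},f_{0,\tanh(\epsilon/2)}\}$. Since $\coth(\epsilon/2)-\coth\epsilon=1/\sinh\epsilon$, its CND is unique if and only if $1/\sinh\epsilon\in\mathbb Z$.

### 4.2 Choosing Among CNDs

Suppose that $f(1)\ge1/2$. The equality in Lemma 4 shows that no CND is stochastically smaller than a different one. Second-order stochastic dominance does select a unimodal CND. Define
$$k^\sharp(z)=\frac{f(1/2+\tau z)-f(1/2)}{2(c-f(1/2))},\qquad0\le z\le1/2.$$
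Extend $k^\sharp$ to an odd function with $k^\sharp(z+1)=k^\sharp(z)+1$, and let $N^\sharp=k^\sharp(N_f)$.

**Theorem 7.** *Let $f(1)\ge1/2$. Then $N^\sharp$ is a unimodal CND. For every unimodal CND $N$ and every concave non-decreasing $\phi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\phi(|N^\sharp|)\le\mathbb E\phi(|N|)\le\mathbb E\phi(|N_f|).$$
*The first inequality holds for every unimodal $f$-DP noise with $P(|N|\le1/2)=\tau$ and $P(|N|\le1)=\beta$.*

**Example 4.** On $[1/2,1-c]$, the quantile function of $N^\sharp$ is at most $f(\alpha)/(2c)$. Using also $f(\alpha)\le c\alpha/(1-c)$ on $[0,1-c]$ to bound the tails, we get
$$\mathbb E|N^\sharp|\le\frac1c\int_0^1f+c+\frac{2c(1-c)}{1-2c}.$$
For $G_\mu$ we have $c=\Phi(-\mu/2)$ and $\int f=\Phi(-\mu/\sqrt2)$. At $\mu=6$, the mean absolute error is below $0.013$ for $N^\sharp$, about $0.133$ for the Gaussian, and at least $0.25$ for $N_f$. All three are CNDs for the same guarantee.

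### 4.3 Stochastically Smallest Noise

If $f\equiv0$, then $N=0$ is an $f$-DP noise. In every other case, the radii $r$ and $1-r$ are in conflict.

**Theorem 8.** *Let $f\not\equiv0$ and $0<r<1/2$. There is an $f$-DP noise $N'$ such that every $N$ with $T(N,N\pm1)\ge f$ and $P(|N|\le r)\ge P(|N'|<r)$ satisfies*
$$P(|N|\ge1-r)>P(|N_f|\ge1-r).$$
*In particular, no $f$-DP noise is stochastically smallest.*

This is consistent with the optimality of log-concave CNDs in Awan and Ramasethu (2023), where competitors must satisfy stronger guarantees at smaller shifts.

The conflict between radii costs at most a factor of two. Let $q$ be the even density equal to $P(n<N_f\le n+1)$ on $(n,n+1)$ for each integer $n\ge0$. Let $\nu$ be the symmetric measure on $[-c/\beta,c/\beta]$ with $\nu([-r,r])=g(\beta r)-\beta r$. Define $N^*$ by
$$P(N^*\in dx)=\tfrac12\,q\big((|x|-2c/\beta)_+\big)\,dx+\tfrac12\,\nu(dx).$$

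**Theorem 9** (Optimality up to a Factor of Two). *The variable $N^*$ is an $f$-DP noise. For every $f$-DP noise $N$, every $a\in\mathbb R$ and every $r\ge0$,*
$$P(|N^*|\le r)\ge\tfrac12g(\beta r)\ge\tfrac12P(|N-a|\le r).$$
*For every $\kappa>1/2$ there is an $\epsilon$ such that no $f_{\epsilon,0}$-DP noise achieves a fraction $\kappa$ of the optimal concentration at all radii.*

*Proof Sketch.* The background and the spike each spend at most half of $h(\lambda)$, for every $\lambda$. For sharpness, high concentration at very small radii forces mass onto all of $[-1,1]$, which limits concentration at moderate radii. ∎

Thus Theorem 3 is tight up to a factor of two for all $f$ and $r$. Moreover, $N^*$ earns at least half of the optimal expected utility for every non-negative utility that is non-increasing in the absolute error.

**Example 5.** CNDs have no such guarantee. Under $\epsilon$-DP, the only CND has $P(|N|\le r)=2r\tanh(\epsilon/2)$ for $r\le1/2$, while staircase noise achieves $(1+o(1))\,r(e^\epsilon-1)$ as $r\to0$. The ratio tends to $2/(e^\epsilon+1)$.

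## 5 Integer-Valued Noise

An integer-valued $N$ is *$f$-DP at sensitivity $\Delta$* if $T(N,N+i)\ge f$ for all integers $|i|\le\Delta$.

**Definition 10** (Awan and Ramasethu, 2023). Such a noise is a *discrete CND* if it is symmetric and its cdf $G$ satisfies $G(t-\Delta)=f(G(t))$ for all integers $t$ with $G(t)<1$.

Awan and Ramasethu (2023) proved that $\mathrm{round}(\Delta N)$ is a discrete CND for every CND $N$. They also proved that the discrete CND at $\Delta=1$ is unique and stochastically smallest.

**Theorem 11** (Discrete Uniqueness). *Let $\Delta\ge2$. The discrete CND is unique if and only if $\Delta$ is odd, $f(1)=1$, and $f$ is affine on $[b_{2j-1},b_{2j+1}]$ for every $j\in\mathbb Z$.*

For pure DP, and for every $f$ in Example 2, uniqueness therefore holds at exactly the odd sensitivities. The known counterexample at $\Delta=2$ is an effect of parity.

**Corollary 12.** *Let $f\not\equiv0$. A stochastically smallest integer-valued $f$-DP noise at sensitivity $\Delta$ exists if and only if $\Delta=1$. For every $\Delta$, the noise $\mathrm{round}(\Delta N^*)$ belongs to this class, and*
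$$P(|\mathrm{round}(\Delta N^*)|\le t)\ge\tfrac12P(|N-a|\le t)$$
*for every $N$ in the class and all integers $a$ and $t\ge0$.*

## 6 Discussion

Uniqueness and stochastic optimality coincide for counts, but not in general. Uniqueness survives for an infinite-dimensional family of guarantees. Stochastic optimality never survives, although it always holds up to a factor of two in probability.

**Limitations and Future Work:** The factor two is the best constant over all $f$. We have not determined the best factor for each individual $f$, or the exact optimal concentration at each radius. Theorem 9 controls central probabilities and gives no comparable guarantee for tail probabilities or variance. Theorem 7 is restricted to unimodal noise, and all of the results are univariate.

## Appendix A. Proofs and Technical Details

Statements about densities hold almost everywhere, and $f'$ denotes the right derivative. For an integrable $p\ge0$, write
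$$H_p(\lambda,m)=\int(p(x)-\lambda p(x+m))_+\,dx,$$
with a sum in place of the integral for mass functions. By (1), an even density $p$ is $f$-DP if and only if $H_p(\lambda,m)\le h(\lambda)$ for all $\lambda\ge1$ and $m\in[0,1]$.

### A.1 Preliminary Lemmas

**Lemma 13.** *Let $u\ge0$ be even, integrable and non-increasing on $(0,\infty)$. For $\lambda\ge1$ and $m\in[0,1]$,*
$$(u(x)-\lambda u(x+m))_+\le(u(x)-\lambda u(x+1))_+.$$
*Hence a unimodal $N$ with $T(N,N+1)\ge f$ is $f$-DP. If $u$ is also constant on $(-1/2,1/2)$, then $H_u(\lambda,m)\le mH_u(\lambda,1)$.*

*Proof.* If the left side is positive, then $x+m>0$, so $u(x+1)\le u(x+m)$.

For the last claim, fix $0<t<u(0)$. The sets $\{u>t\}$ and $\{\lambda u>t\}$ are centered intervals with radii $\rho\ge1/2$ and $\rho+d_t$, where $d_t\ge0$. Since $m\le2\rho$, the set $\{x:\lambda u(x+m)\le t<u(x)\}$ has length $(m-d_t)_+\le m(1-d_t)_+$. Integrate over $t$. ∎

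Call a continuous symmetric cdf satisfying (2) a *solution*, and write $S=1-F$. Call $k:\mathbb R\to\mathbb R$ a *change of variable* if it is an odd increasing homeomorphism with $k(z+1)=k(z)+1$. Such a $k$ fixes every half-integer, and the cdf $F_f\circ k^{-1}$ of $k(N_f)$ is a solution.

**Lemma 14.** *Let $N\sim F$, where $F$ is a solution.*

1. *We have $T(N,N+1)=f$, and $F$ is a CND if and only if $N$ is $f$-DP.*
2. *If $F(1/2)=1-c$ and $F$ is concave on $[0,1/2]$ and on $[1/2,1]$, then $F$ is a unimodal CND.*

*Proof.* For $F(x)<1$,
$$P(N+1\le x)=f(F(x))=\int_{-\infty}^xf'(F)\,dF.$$
So the likelihood ratio of $N+1$ to $N$ on $\{F<1\}$ is the non-decreasing function $f'\circ F$, and $N$ puts no mass to the right of this set. By the Neyman–Pearson lemma, half-lines are optimal tests. This proves part 1.

For part 2, symmetry and (2) give
$$S(1-x)=f(F(x))\ \ (0\le x\le\tfrac12),\qquad S(x+1)=f(S(x))\ \ (x\ge0).\tag{3}$$
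For $0\le y\le1/2$ and $\alpha=F(1/2-y)$,
$$S(\tfrac12-y)+S(\tfrac12+y)-2S(\tfrac12)=f(\alpha)-\alpha+\tau\ge0.$$
Thus the slope of $S$ does not decrease at $1/2$, and $S$ is convex on $[0,1]$. By (3) it is also convex on $[1,2]$. Moreover,
$$S(1-y)+S(1+y)=f(F(y))+f(1-F(y))\ge2S(1),$$
so $S$ is convex on $[0,2]$. By (3) it is convex on every $[n,n+2]$, and hence on $[0,\infty)$. So $N$ is unimodal, and Lemma 13 applies. ∎

By (3) and Lemma 14, $F_f$ has a unimodal density $\pi$, equal to $\tau$ on $(-1/2,1/2)$. The likelihood ratio above gives
$$\pi(x+1)=f'(1-F_f(x))\,\pi(x)\quad\text{on }\{F_f>0\}.\tag{4}$$

Now suppose that $f(1)=1$. Then $\pi>0$ everywhere, and $L(x)=\pi(x)/\pi(x+1)$ is non-decreasing on $\mathbb R$. Let $\lambda^*=\lim_{x\to\infty}L(x)$. Integrability gives $\lambda^*\in(1,\infty]$, and $h(\lambda)=H_\pi(\lambda,1)>0$ for $\lambda<\lambda^*$.

Put $C_j=(j/2,(j+1)/2)$. By (4), $f$ is rigid if and only if $L$ is constant on every $C_j$, which holds if and only if $\pi$ is constant on every $C_j$. In the same way, $f$ is affine on every $[b_{2j-1},b_{2j+1}]$ if and only if $\pi$ is constant on every $(j-1/2,j+1/2)$.

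For $R\ge1/2$, let $\Lambda_R=\max\{1,L((R-1)^-)\}$. Then
$$\pi(z)\le\Lambda_R\,\pi(z')\quad\text{if }z\le z'\le z+1\text{ and }z'<R.\tag{5}$$
Indeed, if $z'<1/2$ then $\pi(z)\le\pi(z')$. If $z'>1/2$ then $\pi(z)\le\pi(z'-1)=L(z'-1)\pi(z')$.

### A.2 Anti-Concentration

*Proof of Theorem 3.* Let $\alpha=P(|N-a|\le r)$. By privacy, Fubini's theorem, and part 3 of Proposition 2 with $j=2$,
$$2f(\alpha)\le\int_{-1}^1P(|N+m-a|\le r)\,dm=\int_{a-r}^{a+r}P(-1<N-x\le1)\,dx\le2r\beta.\qquad∎$$

*Proof of Lemma 4.* Privacy gives $P(N\le r-1)\ge f(P(N\le r))$ and $P(N\ge1-r)\ge f(P(N\ge-r))$. The two arguments of $f$ sum to $1+P(|N|\le r)$. Add the inequalities and use convexity. Equality for CNDs is (3). ∎

### A.3 Uniqueness of CNDs

**Lemma 15.** *Let $p=u\omega$ be a probability density. Suppose that $u$ is even, non-increasing on $(0,\infty)$, and constant on $(-1/2,1/2)$. Suppose that $\omega>0$ is 1-periodic and that $\log\omega$ has total variation at most $\eta$ over a period. If $\lambda\ge1$ and $H_p(\lambda,1)\ge2\eta e^{2\eta}$, then $H_p(\lambda,m)\le H_p(\lambda,1)$ for all $m\in[0,1]$.*

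*Proof.* Let $s=1-m$. For $a,b\ge0$ we have $(a-be^z)_+\le(a-b)_++a|z|$. Therefore
$$H_p(\lambda,m)\le\int\omega(x)(u(x)-\lambda u(x+m))_+\,dx+\int p(x)\,|\log\omega(x)-\log\omega(x-s)|\,dx.$$
By both inequalities of Lemma 13, the first integral is at most
$$H_p(\lambda,1)-s(\inf\omega)H_u(\lambda,1)\le(1-se^{-\eta})H_p(\lambda,1).$$

For the second, $\sum_nu(x+n)\le\int u+u(0)\le2\int u\le2/\inf\omega$, so $\sum_np(x+n)\le2e^\eta$. Also $\int_0^1|\log\omega(x)-\log\omega(x-s)|\,dx\le s\eta$. The second integral is thus at most $2s\eta e^\eta$, which is at most $se^{-\eta}H_p(\lambda,1)$. ∎

*Proof of Theorem 6.* Statement 2 implies statement 1 by Proposition 2.

**Statement 3 implies statement 2.** Let $f$ be rigid and let $N$ be a noise as in statement 2. If $A$ is Lebesgue null, then by Fubini's theorem $P(N+m\in A)=0$ for some $m\in[0,1]$. Hence $f(P(N\in A))=0$, and $P(N\in A)=0$ because $\delta_f=0$. So $N$ has an even density $p$, and its cdf agrees with $F_f$ at all half-integers.

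Let $\pi_j$ be the value of $\pi$ on $C_j$, and put $\lambda_j=\pi_j/\pi_{j+2}$. This sequence is non-decreasing with limit $\lambda^*$, and $\lambda_j\ge1$ for $j\ge-1$.

Fix $j\ge-1$. The function $\pi(x)-\lambda_j\pi(x+1)$ is non-positive to the left of $C_j$, zero on $C_j$, and non-negative to the right. So for both $i=j$ and $i=j+1$,
$$\int_{i/2}^\infty(p(x)-\lambda_jp(x+1))\,dx=\int_{i/2}^\infty(\pi(x)-\lambda_j\pi(x+1))\,dx=h(\lambda_j)\ge H_p(\lambda_j,1).$$
This forces $p(x)-\lambda_jp(x+1)$ to be non-negative for $x>i/2$ and non-positive for $x<i/2$. It therefore vanishes on $C_j$. Consequently $\omega=p/\pi$ satisfies $\omega(x+1)=\omega(x)$ for $x>-1/2$. Since $\omega$ is even, $\omega(1-x)=\omega(x)$ on $C_0$.

For $j\ge0$ and $0<s<1/2$, privacy at the shift $1-s$ gives
$$\int_{j/2+s}^{(j+1)/2}(\omega(x)-\omega(x-s))_+\,dx\le\frac{H_p(\lambda_j,1-s)}{\pi_j}\le\frac{h(\lambda_j)}{\pi_j}.\tag{6}$$
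We claim that the right side tends to zero. We have $2h(\lambda_j)=\sum_{i>j}\pi_i(1-\lambda_j/\lambda_i)$. Once $\lambda_j>1$, the bounds $\pi_{j+2n+1}\le\pi_{j+2n}\le\pi_j\lambda_j^{-n}$ give
$$\frac{2h(\lambda_j)}{\pi_j}\le\left(\frac{\pi_{j+1}}{\pi_j}-\frac{\pi_{j+3}}{\pi_{j+2}}\right)+\left(1-\frac{\lambda_j}{\lambda^*}\right)\frac2{\lambda_j-1}.$$
The first term comes from $i=j+1$. It is non-negative and telescopes along each parity of $j$, so it tends to zero. The second term tends to zero whether $\lambda^*$ is finite or infinite.

The left side of (6) depends on $j$ only through its parity, so it vanishes. Thus $\omega(x)\le\omega(x')$ for almost all pairs $x'<x$ in $C_0$, and likewise in $C_1$. The relation $\omega(1-x)=\omega(x)$ now makes $\omega$ constant, so $p=\pi$.

**Non-rigid $f$ have many CNDs.** For small $\theta>0$, we will choose a function $k'$ on one cell $C_j$ that is monotone, non-constant, and bounded away from $0$ and $\infty$. We normalize it to have mean 1, extend it to be even and 1-periodic, and set $k(z)=\int_0^zk'$.

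Then $k$ is a change of variable. On each cell it is convex or concave, is not affine, and fixes the endpoints. So $k(z)\ne z$ off the half-integers. Since $F_f$ is strictly increasing on $\{0<F_f<1\}$, the cdf of $k(N_f)$ differs from $F_f$ at all the stated points. Distinct values of $\theta$ will give distinct cdfs.

The density of $k(N_f)$ is $p=u\omega$, with $u=\pi\circ k^{-1}$ and $\omega=1/(k'\circ k^{-1})$. It has the form required by Lemma 15, and $H_p(\lambda,1)=h(\lambda)$ by Lemma 14. In both cases below, $\eta\to0$ as $\theta\to0$. It remains to prove privacy.

*Case $f(1)<1$.* Take $k'(z)\propto e^{\theta z}$ on $C_0$. Since $h\ge\delta_f>0$, Lemma 15 applies to every $\lambda\ge1$ once $\theta$ is small.

*Case $f(1)=1$.* Let $j\ge1$ be the first index such that $\pi$ is not constant on $C_j$, and put $R=j/2$. Then $\pi$ is constant on $C_{j-2}$, so $L$ is not constant there. Hence $\Lambda_R<\lambda^*$, and we fix $\bar\lambda\in(\Lambda_R,\lambda^*)$.

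Take $k'\propto\pi^\theta$ on $C_j$, with $\theta<1$. We claim that $\pi/k'$ is non-increasing on $(R,\infty)$. For $z\in C_j$ and $n\ge0$, its value at $z+n$ is proportional to
$$\frac{\pi(z)^{1-\theta}}{L(z)L(z+1)\cdots L(z+n-1)},$$
which is non-increasing in $z$. On the cells $C_{j+1}+n$, the function $k'$ is non-decreasing and $\pi$ is non-increasing. At each half-integer, $k'$ has equal one-sided limits by symmetry. This proves the claim, so $p$ is non-increasing on $(R,\infty)$.

Choose $\theta$ so small that $e^\eta\Lambda_R\le\bar\lambda$ and $2\eta e^{2\eta}\le h(\bar\lambda)$. For $\lambda\le\bar\lambda$, Lemma 15 applies. For $\lambda>\bar\lambda$, inequality (5) shows that $p(x)>\lambda p(x+m)$ requires $x+m\ge R$. In that case $p(x+m)\ge p(x+1)$, so again $H_p(\lambda,m)\le H_p(\lambda,1)$.

Thus $k(N_f)$ is a CND for all small $\theta$. This also shows that statement 1 implies statement 3. ∎

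### A.4 Comparison of CNDs

*Proof of Theorem 7.* Since $\delta_f\le1/2$, the function $f$ is strictly increasing on $[1/2,1]$. So $k^\sharp$ is a change of variable, and it is convex on $[0,1/2]$. The cdf $F^\sharp$ of $N^\sharp$ is therefore concave on $[0,1/2]$. By (3),
$$S^\sharp(1-x)=f(1/2)+2x(c-f(1/2)),\qquad0\le x\le1/2,$$
so $F^\sharp$ is affine on $[1/2,1]$. By Lemma 14, $N^\sharp$ is a unimodal CND.

Let $N\sim F$ be a unimodal $f$-DP noise with the stated probabilities at radii $1/2$ and $1$. Concavity gives $F\ge F_f$ on $[0,1/2]$ and $F\ge F^\sharp$ on $[1/2,1]$. For $0\le x\le1/2$, privacy then gives
$$f(F(x))\le S(1-x)\le S^\sharp(1-x)=f(F^\sharp(x)).$$
Hence $F_f\le F\le F^\sharp$ on $[0,1/2]$.

It now suffices to show that $\mathbb E\phi(|N_1|)\le\mathbb E\phi(|N_2|)$ whenever $N_1$ is a CND, $N_2$ is a continuous symmetric $f$-DP noise, and $F_2\le F_1$ on $[0,1/2]$.

Fix $0<x<1/2$ and $n\ge0$, and write $\alpha_i=F_i(x)$. Privacy gives
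$$S_i(n+x)\ge f^{\circ n}(1-\alpha_i),\qquad S_i(n+1-x)\ge f^{\circ n}(f(\alpha_i)),$$
with equality for $i=1$. Let $A$ and $B$ be the increments of $f^{\circ n}$ over $[1-\alpha_1,1-\alpha_2]$ and $[f(\alpha_2),f(\alpha_1)]$, respectively. Since $\alpha_2\le\alpha_1\le1-c$, the second interval is no longer than the first and lies to its left. The function $f^{\circ n}$ is convex and non-decreasing, so $A\ge B\ge0$.

With $D=S_2-S_1$, it follows that
$$\phi'(n+x)D(n+x)+\phi'(n+1-x)D(n+1-x)\ge\phi'(n+x)A-\phi'(n+1-x)B\ge0.$$
Integrate over $x$, sum over $n$, and use $\mathbb E\phi(|N_i|)=\phi(0^+)+2\int_0^\infty\phi'S_i$, which is finite for $i=1$. ∎

### A.5 Stochastically Smallest Noise

**Lemma 16.** *Let $u$ be a unimodal $f$-DP density equal to a constant $a$ on $(-1,1)$. For $w\ge0$, let $u_w(x)=u((|x|-w)_+)$. Let $\sigma$ be a symmetric measure on $J=[-\rho,\rho]$, and suppose that $u_w=a$ on $(-1-\rho,1+\rho)$. Let $0<\theta<1$, and suppose that $M=(1-\theta)u_w\,dx+\sigma$ has mass 1. If*
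$$\sigma(A)-(\lambda-1)(1-\theta)a\,\mathrm{Leb}(A)\le\theta h(\lambda)\tag{7}$$
*for all Borel $A\subset J$ and $\lambda\ge1$, then $M$ is $f$-DP.*

*Proof.* By symmetry, it suffices to consider $m\in[0,1]$. The integrand of $H_{u_w}(\lambda,m)$ vanishes for $x\le w$. For $x>w$ it is a translate of the integrand of $H_u(\lambda,m)$. So $H_{u_w}(\lambda,m)\le h(\lambda)$.

Split a Borel set $A$ into $A\setminus J$ and $A\cap J$. The first part contributes at most $(1-\theta)h(\lambda)$ to $M(A)-\lambda M(A+m)$. The second contributes at most $\theta h(\lambda)$ by (7). ∎

*Proof of Theorem 8.* It suffices to find an $f$-DP noise with
$$P(|N'|<r)>\max\{2r\tau,\ 2\delta_f-1\}.\tag{8}$$
Indeed, for $N$ as in the theorem, $\alpha=(1+P(|N|\le r))/2$ then exceeds both $F_f(r)$ and $\delta_f$. So $f(\alpha)>f(F_f(r))$, and Lemma 4 gives the conclusion. A stochastically smallest $N$ would contradict this at radii just below $1-r$.

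Suppose first that the maximum in (8) is $2\delta_f-1$. Since $\delta_f<1$, we may put an atom at zero with mass strictly between $2\delta_f-1$ and $\delta_f$. Spread the remaining mass uniformly over a long centered interval. If the interval is long enough, every shift by at most 1 has total variation distance at most $\delta_f\le h(\lambda)$, so the noise is $f$-DP.

It remains to exceed $2r\tau$.

*Case 1: $\pi$ is not constant on $(r,1+r)$.* For $x\in[r,1/2)$, cut the line at the points $\pm x+\mathbb Z$. Let $m_0,m_1,m_2,\dots$ be the probabilities under $N_f$ of the cells $(-x,x)$, $(x,1-x)$, $(1-x,1+x)$, and so on. Define $N'$ by finding the cell of $N_f$ and sampling uniformly from the corresponding cell of the partition by $\pm r+\mathbb Z$. This operation commutes with integer shifts, so $T(N',N'+1)\ge f$.

Let $\gamma=2r/(1-2r)$. At $x=r$, the case assumption gives $m_2<\gamma m_1$. Fix $x>r$ close enough to $r$ that this still holds.

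Suppose that $j\ge1$ and $m_{j+1}\le\gamma m_j$. Let $v$ be the value of the non-increasing function $f'(1-F_f)$ at the common endpoint of cells $j$ and $j+1$. By (4),
$$m_{j+3}\le vm_{j+1}\le\gamma vm_j\le\gamma m_{j+2}.$$
By induction, $m_{2i+2}/(2r)\le m_{2i+1}/(1-2r)$ for all $i\ge0$. Also, since $x>r$ and $\pi$ is unimodal,
$$\frac{m_{2i+1}}{1-2r}\le\frac{m_{2i+1}}{1-2x}\le\frac{m_{2i}}{2x}\le\frac{m_{2i}}{2r}.$$
So $N'$ is unimodal, and it is $f$-DP by Lemma 13. It has $P(|N'|<r)=2x\tau>2r\tau$.

*Case 2: $\pi=\tau$ on $(-1-r,1+r)$.* Choose $\theta\in(0,1)$ with $\theta\le2r\tau(1-\theta)$. Apply Lemma 16 with $u=\pi$ and with $\sigma$ uniform on $[-r,r]$ of mass $\theta\tau$. Choose $w\ge0$ so that $(1-\theta)(1+2w\tau)+\theta\tau=1$. The left side of (7) is at most
$$\big(\theta\tau-(\lambda-1)2r\tau(1-\theta)\big)_+\le\theta\big(\tau-(\lambda-1)\big)_+\le\theta h(\lambda).$$
The resulting noise has $P(|N'|<r)=(1-\theta)2r\tau+\theta\tau>2r\tau$. ∎

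*Proof of Theorem 9.* The function $g$ is continuous and concave. It satisfies $g(y)\le y+\tau$, with equality at $y=c$. So $g(y)-y$ is concave and non-decreasing on $[0,c]$. Hence $\nu$ is a measure of mass $\tau$, consisting of an atom $\delta_f$ at zero and an even density that is non-increasing on $(0,\infty)$.

The density $q$ is unimodal and equals $\beta/2$ on $(-1,1)$. It is the density of $\lfloor N_f\rfloor$ plus an independent uniform variable on $(0,1)$. So it is $f$-DP by postprocessing and Lemma 13.

Apply Lemma 16 with $u=q$, $\theta=1/2$, $w=2c/\beta$, $\rho=c/\beta$ and $\sigma=\nu/2$. The total mass is $(1+2c+\tau)/2=1$. If $A\subset J$ has measure $2r$, then $\nu(A)\le\nu([-r,r])$. So twice the left side of (7) is at most
$$g(\beta r)-\lambda\beta r\le g(\beta r)-\lambda f(g(\beta r))\le h(\lambda).$$
Thus $N^*$ is $f$-DP.

The quantity $2P(|N^*|\le r)$ equals $g(\beta r)$ for $r\le c/\beta$. It equals $\beta r+\tau$ for $c/\beta\le r\le2c/\beta$, and it is at least 1 for larger $r$. In each case it is at least $g(\beta r)$. Theorem 3 gives the second inequality.

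For sharpness, consider the staircase density proportional to 1 on $|x|\le r$ and to $e^{-n\epsilon}$ on $r+n-1<|x|\le r+n$ for $n\ge1$. It is $f_{\epsilon,0}$-DP, and it gives $[-r,r]$ the mass
$$s(r)=\frac{r(e^\epsilon-1)}{1+r(e^\epsilon-1)}.$$

Suppose that an $f_{\epsilon,0}$-DP noise has $P(|N|\le r)\ge\kappa s(r)$ for all $r>0$. As in the proof of Theorem 6, it has no atoms. Fix $r_0\in(0,1)$ and divide $\{r_0<|x|\le1\}$ into $2n$ intervals of radius $r=(1-r_0)/(2n)$. By privacy, each has mass at least $e^{-\epsilon}\kappa s(r)$. Adding the mass of $[-r_0,r_0]$ and letting $n\to\infty$ gives
$$1\ge\kappa\big[s(r_0)+(1-r_0)(1-e^{-\epsilon})\big].$$
The bracket tends to 2 as $\epsilon\to\infty$ and then $r_0\to0$. So any fixed $\kappa>1/2$ fails for large $\epsilon$. ∎

### A.6 Integer-Valued Noise

If $N$ is an $f$-DP noise, then $\mathrm{round}(\Delta N)$ is $f$-DP at sensitivity $\Delta$ by postprocessing. Conversely, let an integer-valued $N$ with mass function $p$ be $f$-DP at sensitivity $\Delta$, and let $U$ be independent and uniform on $(-1/2,1/2)$. Then $(N+U)/\Delta$ is $f$-DP. Indeed, if $\Delta m=i+v$ with $i\in\mathbb Z$ and $v\in[0,1]$, its value of $H$ at shift $m$ is $(1-v)H_p(\lambda,i)+vH_p(\lambda,i+1)$.

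*Proof of Theorem 11.* **Sufficiency.** Assume the three conditions, and let $N\sim G$ be a discrete CND. Since $\delta_f=0$, privacy forces $N$ to have support $\mathbb Z$.

For $t_0=(\Delta-1)/2$, symmetry gives $f(G(t_0))=G(t_0-\Delta)=1-G(t_0)$. So $G(t_0)=1-c$. The recurrence and symmetry then give $G(t_0+n\Delta)=b_{2n+1}$ for all $n\in\mathbb Z$. Thus $f$ is affine on each $[G(t-1),G(t)]$.

The cdf of $(N+U)/\Delta$ interpolates these values linearly, so it satisfies (2). By Lemma 14 it is a CND, and by Theorem 6 it equals $F_f$. This determines $G$.

**Necessity.** If $f$ is not rigid, Theorem 6 gives two CNDs that differ at $1/(2\Delta)$. Rounding them gives different discrete CNDs.

Now suppose that $f$ is rigid but the conditions fail. If $\Delta$ is odd, the step function $\pi$ jumps at a positive integer. If $\Delta$ is even, it jumps at some positive point of $\frac12\mathbb Z$, because it is integrable. In either case there is a smallest jump point $R>0$ with $\Delta R\in\mathbb Z$.

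If $R=1/2$, then $\Lambda_R=1$. If $R\ge1$, then $\pi$ does not jump at $R-1$, so $L$ does. In both cases $\Lambda_R<\lambda^*$, and we fix $\bar\lambda\in(\Lambda_R,\lambda^*)$.

For $0\le\theta<1$, define
$$\omega(t)=\begin{cases}1+(\Delta-1)\theta&\text{if }t\equiv\Delta R\pmod\Delta,\\1-\theta&\text{otherwise.}\end{cases}$$
This function is even because $2R\in\mathbb Z$. Tile $\mathbb R$ by consecutive intervals $I_t$ of length $\omega(t)/\Delta$, with $I_0$ centered at zero. Then $I_{-t}=-I_t$ and $I_{t+\Delta}=I_t+1$. Hence $p_\theta(t)=P(N_f\in I_t)$ is symmetric, its cdf satisfies the discrete recurrence, and $H_{p_\theta}(\lambda,\Delta)\le h(\lambda)$ by postprocessing.

By symmetry, each $x\in\frac12\mathbb Z$ is the center of $I_{\Delta x}$ if $\Delta x\in\mathbb Z$. Otherwise it is the common endpoint of $I_{\Delta x\pm1/2}$. Since $\pi$ is constant between half-integers, $p_\theta=\omega p_0$. In particular, $p_\theta\ne p_0$ for $\theta>0$. It remains to check the shifts $1\le i<\Delta$ for small $\theta$.

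*Small $\lambda$.* Let $1\le\lambda\le\bar\lambda$. The sequence $p_0$ is positive, even, and non-increasing on $t\ge0$. As in Lemma 13, each term of $H_{p_0}(\lambda,i)$ is at most the corresponding term of $H_{p_0}(\lambda,\Delta)$.

Since $p_0(t)/p_0(t+\Delta)\to\lambda^*$ and $p_0(t)\to0$, there is a large $t$ with $p_0(t)>\lambda p_0(t+\Delta)$ and $p_0(t+\Delta-1)>p_0(t+\Delta)$. The comparison is strict at this $t$, so $H_{p_0}(\lambda,i)<h(\lambda)$. By continuity, the gap is bounded below on $[1,\bar\lambda]$. It survives for small $\theta$, because
$$|H_{p_\theta}(\lambda,i)-H_{p_0}(\lambda,i)|\le(1+\bar\lambda)\|p_\theta-p_0\|_1.$$

*Large $\lambda$.* We first show that $p_\theta$ is non-increasing on $t\ge\Delta R$ for small $\theta$. The factor $\omega$ increases from $t$ to $t+1$ only when $t+1=\Delta x$ with $x\in R+\mathbb Z$. Since $L$ is non-decreasing, the jump ratio $\pi(x^+)/\pi(x^-)$ is non-increasing along $x=R,R+1,\dots$. At these steps,
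$$\frac{p_0(t+1)}{p_0(t)}\le\frac12\left(1+\frac{\pi(R^+)}{\pi(R^-)}\right)<1.$$
This bound is uniform in $x$, which proves the monotonicity.

Take $\theta$ also so small that $\Lambda_R\max\omega/\min\omega\le\bar\lambda$, and let $\lambda>\bar\lambda$. Integrating (5) over the intervals for $\theta=0$ shows that $p_\theta(t)>\lambda p_\theta(t+i)$ requires $t+i\ge\Delta R$. In that case $p_\theta(t+i)\ge p_\theta(t+\Delta)$. Hence $H_{p_\theta}(\lambda,i)\le H_{p_\theta}(\lambda,\Delta)\le h(\lambda)$, and $p_\theta$ is a second discrete CND. ∎

*Proof of Corollary 12.* Existence at $\Delta=1$ is due to Awan and Ramasethu (2023). Let $\Delta\ge2$ and $r=1/(2\Delta)$, and take $N'$ from Theorem 8. If $N$ were stochastically smallest, then
$$P(|N/\Delta|\le r)=P(N=0)\ge P(\mathrm{round}(\Delta N')=0)\ge P(|N'|<r).$$
Theorem 8, applied to $N/\Delta$, gives $P(|N|\ge\Delta)>P(|\mathrm{round}(\Delta N_f)|\ge\Delta)$. This is a contradiction.

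For the last claim, apply Theorem 9 to $(N+U)/\Delta$ with center $a/\Delta$ and radius $(t+1/2)/\Delta$. ∎

## References

Awan, J. and Dong, J. (2022). Log-concave and multivariate canonical noise distributions for differential privacy. *Advances in Neural Information Processing Systems*, 35.

Awan, J. and Ramasethu, A. (2023). Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343.

Awan, J. and Vadhan, S. (2023). Canonical noise distributions and private hypothesis tests. *Annals of Statistics*, 51(2):547–572.

Brenner, H. and Nissim, K. (2014). Impossibility of differentially private universally optimal mechanisms. *SIAM Journal on Computing*, 43(5).

Canonne, C., Kamath, G., and Steinke, T. (2020). The discrete Gaussian for differential privacy. *Advances in Neural Information Processing Systems*, 33.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84(1):3–37.

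Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 265–284.

Geng, Q., Ding, W., Guo, R., and Kumar, S. (2019). Optimal noise-adding mechanism in additive differential privacy. *International Conference on Artificial Intelligence and Statistics*.

Geng, Q. and Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62(2):925–951.

Ghosh, A., Roughgarden, T., and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41(6):1673–1693.

Liu, H., Selvi, A., and Wiesemann, W. (2026). Mind the gap: Mixtures of Gaussians in approximate differential privacy. arXiv:2605.28078.

Selvi, A., Liu, H., and Wiesemann, W. (2025). Differential privacy via distributionally robust optimization. *Operations Research*.

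Soria-Comas, J. and Domingo-Ferrer, J. (2013). Optimal data-independent noise for differential privacy. *Information Sciences*, 250:200–214.
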